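\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BC}{\texttt{BoostConv}}

\title{Deflation of Slow and Unstable Modes by Robust BoostConv\\ under a Field-of-Values Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust \BC{} is an Anderson-type accelerator with a sliding window of length $N$ and a rejection threshold $\tau$. Citro and Palitta proved its local convergence under hypotheses that make the underlying iteration a local contraction. Their theorem gives no acceleration and does not cover a diverging base iteration.

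We obtain both for the unmodified algorithm, assuming that the preconditioned Jacobian $A$ at the solution has a positive definite symmetric part. Write $I-A=S+K$ with $K$ of rank $d$, and let $q<1$ exceed the numerical radius of $S$. If $N\ge(d+1)N_1$, $\tau\le\tau_1$, and the initial residual is at most a constant times $\tau^{N-1}$, then the residuals decay like $q^{\,k-(d+1)N_1}$. The constants $N_1$ and $\tau_1$ are explicit, though pessimistic, and depend neither on $d$ nor on the dimension. Hence $d$ slow or unstable modes only cause a delay proportional to $d$.

If the symmetric part of $A$ has eigenvalues of both signs, local convergence fails for all $N$ and $\tau$. Further examples show that, for small $\tau$, the convergence factor, the linear growth of the window with $d$, and the order $\tau^{N-1}$ cannot be improved in general.
\end{abstract}

\section{Introduction}

Large nonlinear systems
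\begin{equation}\label{eq:problem}
F(x)=0,\qquad F:\R^n\to\R^n,
\end{equation}
are often solved by an iteration of the form
\begin{equation}\label{eq:base}
x_{k+1}=x_k+Br_k,\qquad r_k=-F(x_k),
\end{equation}
in which the fixed matrix $B$ stands for a preconditioner, a splitting, or a time step. Near a solution $x_*$ with Jacobian $J$, the residuals of \eqref{eq:base} are governed by
\[
M:=I-A,\qquad\text{where } A:=JB.
\]
In many applications $M$ damps all directions well except for a few, and these few make \eqref{eq:base} slow or divergent.

The \BC{} algorithm \cite{CLGA} was designed to remove such modes. It replaces $r_k$ in \eqref{eq:base} by a vector computed from the last $N$ residual differences. Citro and Palitta \cite{CP} identified it as a form of Anderson acceleration \cite{Anderson,WalkerNi}. They also introduced a robust version, which rejects a new difference when the sine of its angle with the stored ones is at most $\tau$. Building on \cite{BCRS}, they proved that this version converges locally if $B$ is close enough to $J^{-1}$ \cite[Theorem~3.8]{CP}. Their hypothesis implies $\|M\|<1$, their convergence factor is at least $\|M\|$, and their radius of convergence is of order $N^{-3}\tau^N(1+\tau)^{1-N}$. They leave open the case of a diverging base iteration and the size of the acceleration.

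The theory of Anderson acceleration answers these questions only in part. Toth and Kelley \cite{TothKelley} treat contractions, assuming bounded coefficients in the nonlinear case. The one-step estimates of \cite{EPRX,PR21} show a gain at each iteration, and those of \cite{PR21} allow noncontractive maps, but the gain is known only a posteriori. A priori improvements of the convergence factor were proved for symmetric contractions in \cite{GLZ}, and for nonlinear contractions with window one in \cite{QLD}. The closest work is that of Lerman and Zhang \cite{LZ}. For affine maps with $\|M\|<1$, they show that the asymptotic factor is at most the numerical radius $w(M)$ for every window, and they give criteria for a strict improvement. Their nonlinear theorem assumes $\|M\|<1$ and caps the coefficients. The bound $w(M)$ is close to one as soon as a single eigenvalue is close to the unit circle.

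For full GMRES it is classical that a few outlying eigenvalues only delay convergence \cite{CIKM}; see also \cite{Moret}. The usual proof picks a polynomial that vanishes at the outliers. A sliding window does not minimize over a Krylov space, so this proof is not available to us.

In this paper we show that robust \BC{} nevertheless has this deflation property. We assume the smoothness required in \cite{CP} and that $A+A^T$ is positive definite. The latter condition allows eigenvalues of $M$ of any modulus, although their real parts must be less than one. Theorem~\ref{thm:main} then gives the following for initial residuals below a constant times $\tau^{N-1}$.
\begin{itemize}
\item[(i)] The method converges linearly once $N$ is large and $\tau$ is small, with bounds on $N$ and $\tau$ that do not depend on $n$.
\item[(ii)] If $M=S+K$ with $\operatorname{rank}K\le d$, then every factor $q\in(w(S),1)$ is achieved with a window proportional to $d+1$ and a small threshold independent of $d$.
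\item[(iii)] If $\|M\|<1$, as in \cite{CP}, the method converges for all $N$ and $\tau$.
\end{itemize}
Statement (ii) is the main contribution. Its proof arranges the slow stretches of a run into a block triangular matrix. An inequality of Weyl then shows that a perturbation of rank $d$ can account for only $O(d)$ of them.

Section~\ref{sec:background} recalls the algorithm and some matrix inequalities. Section~\ref{sec:main} proves the convergence theorem. Section~\ref{sec:sharp} tests its hypotheses and conclusions on examples, and section~\ref{sec:conclusions} lists what remains open.

\section{Background material}\label{sec:background}

Throughout, $\|\cdot\|$ is the Euclidean norm or the spectral norm, and $\langle y,z\rangle=y^Tz$.

\subsection{Robust \BC}\label{sec:algorithm}

We describe \cite[Algorithm~3.1]{CP} without its QR updates, which play no role in exact arithmetic. Fix $N\ge1$ and $\tau\in(0,1)$, and put $v_k:=r_{k-1}-r_k$. The method keeps a set $\mathcal I_k$ of at most $N$ indices, starting from $\mathcal I_0=\emptyset$. For $k\ge1$, let $\widetilde{\mathcal I}_{k-1}$ be $\mathcal I_{k-1}$ without its smallest element if $|\mathcal I_{k-1}|=N$, and $\mathcal I_{k-1}$ otherwise. If
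\begin{equation}\label{eq:test}
\operatorname{dist}\bigl(v_k,\ \operatorname{span}\{v_i:i\in\widetilde{\mathcal I}_{k-1}\}\bigr)\le\tau\|v_k\|,
\end{equation}
then $v_k$ is \emph{rejected} and $\mathcal I_k=\mathcal I_{k-1}$. Otherwise $v_k$ is \emph{accepted} and $\mathcal I_k=\widetilde{\mathcal I}_{k-1}\cup\{k\}$. The coefficients $c_{k,i}$ minimize the norm of
\[
u_k:=r_k-\sum_{i\in\mathcal I_k}c_{k,i}v_i .
\]
The next iterate is $x_{k+1}=x_k+B\xi_k$, where $\xi_k=r_k+\sum_{i\in\mathcal I_k}c_{k,i}(\xi_{i-1}-v_i)$. Equivalently,
\begin{equation}\label{eq:update}
x_{k+1}=x_k+Bu_k+\sum_{i\in\mathcal I_k}c_{k,i}(x_i-x_{i-1}).
\end{equation}

The vector $u_k$ is orthogonal to the stored differences. Hence $\langle u_k,r_k\rangle=\|u_k\|^2$ and $\|u_k\|\le\|r_k\|$. An accepted index $i$ stays in $\mathcal I_k$ at least for $i\le k<i+N$. Therefore, if $v_{t+1},\dots,v_{t'}$ are all accepted, then
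\begin{equation}\label{eq:orth}
\langle u_k,\,r_j-r_{t'}\rangle=0\qquad\text{for } t\le j\le t'\le k\le t+N,
\end{equation}
whatever was stored at time $t$.

If $x_{k+1}=x_k$, then $v_{k+1}=0$ is rejected and $\xi_{k+1}=\xi_k$, so all later iterates equal $x_k$. When this happens with $r_k\ne0$, we say that the method \emph{stalls}.

\subsection{Field of values and singular values}

The field of values of $S\in\R^{n\times n}$ is $\mathcal W(S)=\{y^*Sy: y\in\mathbb C^n,\ \|y\|=1\}$. Its numerical radius is $w(S)=\max_{\omega\in\mathcal W(S)}|\omega|\le\|S\|$. We write $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values of a real square matrix $X$, $\lambda_i(X)$ for its eigenvalues, and $\|X\|_*=\sum_is_i(X)$ for its nuclear norm.

We use the following standard facts; see \cite[Chapter~3]{HJ}. First, $\|X\|_*=\max_{\|Z\|\le1}\operatorname{tr}(ZX)$, and an orthogonal $Z$ attains the maximum. Second, $\|U^TY\|_*\le\|U\|_F\|Y\|_F$. Third, $s_{i+d}(X)\le s_i(X_0)$ whenever $\operatorname{rank}(X-X_0)\le d$. Finally, Weyl's inequality \cite{Weyl} gives
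\begin{equation}\label{eq:weyl}
\sum_i\log\bigl(1+\epsilon|\lambda_i(X)|\bigr)\le\sum_i\log\bigl(1+\epsilon s_i(X)\bigr)\qquad\text{for all }\epsilon>0 .
\end{equation}
The first fact implies that, for every real matrix $U$ with $n$ rows,
\begin{equation}\label{eq:nuclear}
\|U^TSU\|_*\le w(S)\|U\|_F^2 .
\end{equation}
Indeed, an orthogonal matrix has the form $Z=\sum_iz_iy_iy_i^*$ with $|z_i|=1$ and an orthonormal basis $\{y_i\}$. Then $\operatorname{tr}(ZU^TSU)=\sum_iz_i(Uy_i)^*S(Uy_i)$, and $\sum_i\|Uy_i\|^2=\|U\|_F^2$.

\section{Robust \BC{} as a deflation method}\label{sec:main}

Our regularity hypothesis is that of \cite[Assumption~3.4]{CP}.

\begin{assumption}\label{as:smooth}
The map $F$ is differentiable on an open convex set $E$ containing a zero $x_*$, the matrix $J=F'(x_*)$ is invertible, and $\|F'(x)-J\|\le L\|x-x_*\|$ for all $x\in E$.
\end{assumption}

Under this assumption we can fix $\kappa,\rho>0$ such that the closed ball $U_\kappa$ of radius $\kappa$ about $x_*$ lies in $E$ and
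\[
\|y-z\|\le\rho\|F(y)-F(z)\|\qquad\text{for } y,z\in U_\kappa .
\]
In particular $\|J^{-1}\|\le\rho$. Put $h(x):=F(x)-J(x-x_*)$. For $y,z\in U_\kappa$, the mean value inequality gives
\begin{equation}\label{eq:h}
\begin{aligned}
\|h(y)-h(z)\|&\le L\max\{\|y-x_*\|,\|z-x_*\|\}\,\|y-z\|\\
&\le L\rho^2\bigl(\|F(y)\|+\|F(z)\|\bigr)\|F(y)-F(z)\|.
\end{aligned}
\end{equation}
The next hypothesis replaces the requirement that $B$ be close to $J^{-1}$.

\begin{assumption}\label{as:fov}
The numbers $m\ge1$ and $\mu\in(0,1/2]$ satisfy $\|M\|\le m$ and $\langle y,Ay\rangle\ge\mu\|y\|^2$ for all $y\in\R^n$.
\end{assumption}

Such numbers exist exactly when $A+A^T$ is positive definite. If $\|M\|<1$, one can take $m=1$ and $\mu=\min\{1/2,1-\|M\|\}$. Both assumptions are in force for the rest of this section.

\subsection{Reduction to a perturbed linear recursion}

We have $J(x_k-x_*)=-r_k-h(x_k)$ and $J(x_i-x_{i-1})=v_i-h(x_i)+h(x_{i-1})$. Inserting these in \eqref{eq:update} gives the exact identity
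\begin{equation}\label{eq:identity}
J(x_{k+1}-x_*)=-Mu_k-e_k,\qquad e_k:=h(x_k)+\sum_{i\in\mathcal I_k}c_{k,i}\bigl(h(x_i)-h(x_{i-1})\bigr).
\end{equation}
For affine $F$ this is the familiar relation $r_{k+1}=Mu_k$; see \cite{TothKelley,LZ}. The following one-step estimate is of the same kind as those in \cite{CP,PR21,PR23}. We bound the coefficients through a volume rather than through the entries of a triangular inverse.

\begin{lemma}\label{lem:nonlinear}
Let $0<\zeta\le1$ and $x_0,\dots,x_k\in U_\kappa$. Suppose that
\[
2m\rho\|r_k\|\le\kappa\qquad\text{and}\qquad 7m^2L\rho^2\sum_{j=0}^k\|r_j\|\le\zeta\tau^{N-1}.
\]
Then $x_{k+1}\in U_\kappa$, $\|e_k\|\le\zeta\|r_k\|$, and $\|r_{k+1}-Mu_k\|\le\zeta\|r_k\|$.
\end{lemma}

\begin{proof}
Consider the unit vectors $v_i/\|v_i\|$, $i\in\mathcal I_k$. Each has distance greater than $\tau$ from the span of the preceding ones, whose indices belong to $\widetilde{\mathcal I}_{i-1}$. Hence they span a parallelotope of volume at least $\tau^{N-1}$. Its faces have volume at most one, so each vector has distance at least $\tau^{N-1}$ from the span of all the others. It follows that
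\[
\tau^{N-1}|c_{k,i}|\,\|v_i\|\le\|r_k-u_k\|\le\|r_k\|.
\]
By \eqref{eq:h},
\[
\|e_k\|\le L\rho^2\|r_k\|\Bigl(\|r_k\|+\tau^{1-N}\sum_{i\in\mathcal I_k}\bigl(\|r_i\|+\|r_{i-1}\|\bigr)\Bigr)\le\tfrac37\zeta\|r_k\|.
\]
Now \eqref{eq:identity} gives $\|x_{k+1}-x_*\|\le2m\rho\|r_k\|\le\kappa$. Therefore $\|h(x_{k+1})\|\le4m^2L\rho^2\|r_k\|^2\le\frac47\zeta\|r_k\|$. The last claim follows from $r_{k+1}=Mu_k+e_k-h(x_{k+1})$.
\end{proof}

The sets $\mathcal I_k$ and the vectors $u_k$ depend only on $r_0,\dots,r_k$, so they are defined for any sequence in $\R^n$. We call $\{r_k\}_{k\ge0}$ a \emph{$\zeta$-sequence} if
\begin{equation}\label{eq:zeta}
r_{k+1}=Mu_k+g_k\quad\text{with}\quad\|g_k\|\le\zeta\|r_k\|\qquad\text{for all }k\ge0.
\end{equation}
The next three lemmas concern such sequences and do not involve $F$.

\subsection{Stability without contractivity}

A rejection interrupts the relations \eqref{eq:orth}. For small $\tau$ and $\zeta$, however, it can occur only at a step that makes a large gain.

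\begin{lemma}\label{lem:reject}
If $v_{k+1}$ is rejected in a $\zeta$-sequence with $\zeta\le1$, then
$\|r_{k+1}\|\le3m^2\mu^{-1}(\tau+\zeta)\|r_k\|$.
\end{lemma}

\begin{proof}
The vector $u_k$ is orthogonal to $v_i$ for $i\in\widetilde{\mathcal I}_k$. Hence \eqref{eq:test} gives $\langle u_k,v_{k+1}\rangle\le\tau\|u_k\|\|v_{k+1}\|$. Moreover $\|v_{k+1}\|\le(1+m+\zeta)\|r_k\|\le3m\|r_k\|$. Using $\langle u_k,r_k\rangle=\|u_k\|^2$, we get
\[
\mu\|u_k\|^2\le\langle u_k,Au_k\rangle=\langle u_k,v_{k+1}+g_k\rangle\le(3m\tau+\zeta)\|u_k\|\|r_k\|.
\]
The claim follows from $\|r_{k+1}\|\le m\|u_k\|+\zeta\|r_k\|$.
\end{proof}

We now define
\begin{equation}\label{eq:N0}
k_0:=\bigl\lceil(2/\mu)^{6m}\bigr\rceil,\qquad N_0:=\bigl\lfloor64m^2k_0/\mu\bigr\rfloor+1,\qquad\tau_0:=\frac{\mu}{128m^3}.
\end{equation}
To treat long stretches without rejections, we average \eqref{eq:orth} with the Taylor coefficients of $1-(1-z)^\alpha$. These weights are familiar from the subordination of discrete semigroups \cite{Dungey}. For small $\alpha$ their generating function is nearly real on the unit circle, which suppresses the skew-symmetric part of $M$.

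\begin{lemma}\label{lem:stable}
If $N\ge N_0$ and $\tau,\zeta\le\tau_0$, then every $\zeta$-sequence satisfies
\begin{equation}\label{eq:stable}
\|r_k\|\le4m\,2^{-(k-t)/N_0}\|r_t\|\qquad\text{for all }k\ge t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the weights.} Let $\alpha=1/(6m)$ and $P(z)=1-(1-z)^\alpha=\sum_{l\ge1}a_lz^l$. The $a_l$ are positive and sum to one. Their tails are the Taylor coefficients of $(1-z)^{\alpha-1}$, so
\[
\pi_k:=\sum_{l>k}a_l=\prod_{l=1}^k(1-\alpha/l)\le(k+1)^{-\alpha}.
\]
In particular $\pi_k\le\mu/2$ for $k\ge k_0$.

We claim that $\operatorname{Re}(P(z)\omega)\le1-\mu$ for $|z|=1$ and $\omega\in\mathcal W(M)$. By Assumption~\ref{as:fov}, $|\omega|\le m$ and $\operatorname{Re}\omega\le1-\mu$. Write $(1-z)^\alpha=a+\mathrm ib$. Then $0\le a\le2^\alpha\le1+\alpha$ and $|b|\le a\tan(\pi\alpha/2)\le2\alpha a$. If $a\le1$, then
\[
\operatorname{Re}(P(z)\omega)\le(1-a)(1-\mu)+m|b|\le(1-a)(1-\mu)+a/3\le1-\mu .
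\]
If $a>1$, then $|P(z)|\le\alpha\sqrt{1+4(1+\alpha)^2}\le3\alpha$, so $|P(z)\omega|\le1/2\le1-\mu$. This proves the claim.

Given $y_0,\dots,y_{N_0-1}\in\R^n$, put $y(z)=\sum_ky_kz^k$. Averaging the real part of $P(z)\,y(z)^*My(z)$ over the unit circle gives
\begin{equation}\label{eq:multiplier}
\sum_{0\le j<k<N_0}a_{k-j}\langle y_k,My_j\rangle\le(1-\mu)\sum_{k<N_0}\|y_k\|^2 .
\end{equation}

\emph{Step 2: the residual is halved within $N_0$ steps.} If $r_t=0$, all later terms vanish. Otherwise we scale so that $\|r_t\|=1$, and we count indices from $t$, so that $r_t$ becomes $r_0$. Nothing is assumed about the differences stored at that time.

Suppose that $j<N_0$, that $v_1,\dots,v_j$ are accepted, and that $\|r_j\|\le2m$. By \eqref{eq:orth}, $\|u_j\|^2=\langle u_j,r_0\rangle$, so $\|u_j\|\le1$ and $\|r_{j+1}\|\le m+2m\zeta\le2m$. If $v_{j+1}$ is rejected, Lemma~\ref{lem:reject} gives $\|r_{j+1}\|\le12m^3\tau_0/\mu<1/2$. By induction, within the first $N_0$ steps the norms stay at most $2m$, and no rejection occurs, until a norm is at most $1/2$.

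Assume that $\|r_j\|>1/2$ for $j=1,\dots,N_0$. Then $v_1,\dots,v_{N_0}$ are accepted. For $0\le j<k<N_0$, \eqref{eq:orth} yields
\[
\langle u_k,Mu_j\rangle=\langle u_k,r_{j+1}-g_j\rangle\ge\|u_k\|^2-2m\zeta .
\]
Inserting this in \eqref{eq:multiplier} with $y_k=u_k$, we obtain $\sum_{k<N_0}(\mu-\pi_k)\|u_k\|^2\le2m\zeta N_0$. Since $\pi_k\|u_k\|^2\le1$ for $k<k_0$, it follows that
\[
\frac\mu2\sum_{k<N_0}\|u_k\|^2\le k_0+\frac{\mu N_0}{64m^2}.
\]
On the other hand, $m\|u_k\|\ge\|r_{k+1}\|-2m\zeta\ge1/4$, so the left-hand side is at least $\mu N_0/(32m^2)$. Thus $N_0\le64m^2k_0/\mu$, which contradicts \eqref{eq:N0}.

\emph{Step 3: iteration.} In the original numbering, Step 2 gives times $t=t_0<t_1<\cdots$ with $t_{i+1}-t_i\le N_0$ and $\|r_k\|\le2m\,2^{-i}\|r_t\|$ for $t_i\le k<t_{i+1}$. For these $k$ we have $k-t<(i+1)N_0$, and \eqref{eq:stable} follows.
\end{proof}

\subsection{Counting the slow blocks}\label{sec:count}

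The factor $2^{-1/N_0}$ in \eqref{eq:stable} is very close to one. We now use it to derive a much better one. Suppose that
\begin{equation}\label{eq:split}
M=S+K,\qquad\operatorname{rank}K\le d,\qquad w(S)\le\sigma<q<1,
\end{equation}
with real matrices $S$ and $K$. No invariance or orthogonality is required of this splitting. Define
\begin{equation}\label{eq:N1}
\begin{gathered}
\epsilon:=\frac{q-\sigma}{5},\qquad p:=\sigma+4\epsilon,\qquad\ell:=\bigl\lceil100m^4N_0\epsilon^{-2}\bigr\rceil,\\
N_1:=\ell\,\bigl\lceil10m\epsilon^{-4}\bigr\rceil,\qquad\tau_1:=\frac{\epsilon p^\ell\tau_0}{m}.
\end{gathered}
\end{equation}
These numbers depend only on $m,\mu,\sigma,q$. A \emph{block} is a range of indices $[t,t+\ell]$. It is \emph{slow} if $\|r_{t+\ell}\|>p^\ell\|r_t\|$. Consecutive blocks share an endpoint.

\begin{lemma}\label{lem:count}
Assume \eqref{eq:split}, let $\tau,\zeta\le\tau_1$, and let $b\ge1$ be an integer with $b\ell\le N$. Among any $b$ consecutive blocks of a $\zeta$-sequence, at most $8m\epsilon^{-3}d$ are slow.
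\end{lemma}

\begin{proof}
Since $N\ge\ell\ge N_0$ and $\tau_1\le\tau_0$, the bound \eqref{eq:stable} holds.

\emph{Step 1: one slow block.} Let $[t,t']$ be slow, where $t'=t+\ell$, and let $t\le j<t'$. By \eqref{eq:stable},
\[
p^\ell\|r_j\|\le4mp^\ell\|r_t\|<4m\|r_{t'}\|\le16m^2\|r_{j+1}\|.
\]
Thus $\|r_{j+1}\|>\eta\|r_j\|$ with $\eta:=p^\ell/(16m^2)$. Note that $\tau_1=\epsilon\mu\eta/(8m^2)$. Lemma~\ref{lem:reject} therefore shows that $v_{j+1}$ is accepted. Also $\|g_j\|\le\frac{\epsilon}{2m}\|r_{j+1}\|$, so \eqref{eq:zeta} gives
\[
0<\|r_{j+1}\|\le2m\|u_j\|\qquad\text{and}\qquad\|g_j\|\le\epsilon\|u_j\|.
\]
We may thus define
\[
\widehat u_j:=\frac{u_j}{\|u_j\|},\qquad y_j:=\frac{r_{j+1}-r_{t'}}{\|u_j\|},\qquad\gamma_j:=\frac{\|r_{t'}\|}{\|u_j\|}.
\]
By \eqref{eq:stable}, $\gamma_j\le8m^2\,2^{-(t'-j-1)/N_0}$. Since $1-4^{-1/N_0}\ge3/(4N_0)$, we get $\sum_j\gamma_j^2\le100m^4N_0\le\epsilon^2\ell$, and hence $\sum_j\gamma_j\le\epsilon\ell$. From $\|y_j-M\widehat u_j\|\le\epsilon+\gamma_j$ we obtain
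\begin{equation}\label{eq:defect}
\sum_{j=t}^{t'-1}\|y_j-M\widehat u_j\|^2\le4\epsilon^2\ell .
\end{equation}

Next, for $t\le j\le t'-2$ we have $\langle\widehat u_{j+1},y_j\rangle\ge\|u_{j+1}\|/\|u_j\|-\gamma_j$. The $\ell-1$ ratios $\|u_{j+1}\|/\|u_j\|$ and the number $\gamma_{t'-1}$ have product $\|r_{t'}\|/\|u_t\|>p^\ell$. By the arithmetic--geometric mean inequality, their sum exceeds $p\ell$. Therefore
\begin{equation}\label{eq:subdiag}
\sum_{j=t}^{t'-2}\langle\widehat u_{j+1},y_j\rangle\ge p\ell-\sum_{j=t}^{t'-1}\gamma_j\ge(\sigma+3\epsilon)\ell .
\end{equation}

\emph{Step 2: a block triangular matrix.} Suppose that $\nu\ge1$ of the $b$ blocks are slow. Collect their vectors $\widehat u_j$ and $y_j$, in increasing order of $j$, as the columns of $U,Y\in\R^{n\times\nu\ell}$. Put
\[
X:=\ell^{-1}U^TY .
\]
Let $j$ be a column index from the slow block $[t,t']$ and $k$ a column index from a later slow block. Then $t'\le k\le t+N$, so $\langle\widehat u_k,y_j\rangle=0$ by \eqref{eq:orth}. This holds regardless of any rejections between the two blocks. Hence $X$ is block upper triangular, with $\nu$ diagonal blocks of order $\ell$. By \eqref{eq:subdiag}, the subdiagonal entries of each diagonal block sum to at least $\sigma+3\epsilon$. Its nuclear norm is therefore at least $\sigma+3\epsilon$.

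By the polar decomposition, there is a block diagonal orthogonal matrix $Z$ such that the diagonal blocks of $ZX$ are symmetric positive semidefinite. The eigenvalues of $ZX$ are then the singular values of the diagonal blocks of $X$, while $s_i(ZX)=s_i(X)$. We apply \eqref{eq:weyl} to $ZX$, and within each block we use $\prod_i(1+x_i)\ge1+\sum_ix_i$ for $x_i\ge0$. Since $\sigma+3\epsilon<1$, this gives
\begin{equation}\label{eq:lower}
\sum_i\log\bigl(1+\epsilon s_i(X)\bigr)\ge\nu\log\bigl(1+\epsilon(\sigma+3\epsilon)\bigr)\ge\nu\Bigl(\epsilon(\sigma+3\epsilon)-\frac{\epsilon^2}{2}\Bigr).
\end{equation}

\emph{Step 3: removing the low-rank part.} We have $\|U\|_F^2=\nu\ell$, and $\|Y-MU\|_F\le2\epsilon\sqrt{\nu\ell}$ by \eqref{eq:defect}. Hence $\|X\|_*\le(m+2\epsilon)\nu\le2m\nu$. The matrix
\[
X_0:=\ell^{-1}U^TSU+\ell^{-1}U^T(Y-MU)
\]
differs from $X$ by $\ell^{-1}U^TKU$, which has rank at most $d$. By \eqref{eq:nuclear},
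\[
\sum_{i>d}s_i(X)\le\|X_0\|_*\le(\sigma+2\epsilon)\nu .
\]
For $i\le d$ we use $\log(1+x)\le\sqrt x$ and the Cauchy--Schwarz inequality. For $i>d$ we use $\log(1+x)\le x$. The result is
\begin{equation}\label{eq:upper}
\sum_i\log\bigl(1+\epsilon s_i(X)\bigr)\le\sqrt{2\epsilon md\nu}+\epsilon(\sigma+2\epsilon)\nu .
\end{equation}
Comparing \eqref{eq:lower} and \eqref{eq:upper} gives $\epsilon^2\nu/2\le\sqrt{2\epsilon md\nu}$, that is, $\nu\le8m\epsilon^{-3}d$.
\end{proof}

\subsection{Convergence properties}

We can now state the main result. Part (ii) says that the low-rank term $K$ leaves the convergence factor unaffected. It enters only through the constants $m$ and $\mu$ and through a delay proportional to its rank.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:fov} hold. Run robust \BC{} with window $N$ and threshold $\tau\in(0,1)$ from a point $x_0\in U_\kappa$ such that
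\begin{equation}\label{eq:start}
8m^2\rho\|r_0\|\le\kappa\qquad\text{and}\qquad L\rho^2\|r_0\|\le\theta\,\tau^{N-1},
\end{equation}
with $\theta$ as specified below. In each of the following cases, all iterates lie in $U_\kappa$, so that $\|x_k-x_*\|\le\rho\|r_k\|$, and the stated bound holds for all $k\ge0$.
\begin{itemize}
\item[(i)] Let $N_0,\tau_0$ be given by \eqref{eq:N0}. If $N\ge N_0$, $\tau\le\tau_0$, and $\theta=\tau_0/(56m^3N_0)$, then
\[
\|r_k\|\le4m\,2^{-k/N_0}\|r_0\|.
\]
\item[(ii)] Let $M=S+K$ with real $S$ and $K$, $\operatorname{rank}K\le d$, and $w(S)\le\sigma<q<1$. Let $N_1,\tau_1$ be given by \eqref{eq:N1}. If $N\ge(d+1)N_1$, $\tau\le\tau_1$, and $\theta=\tau_1/(56m^3N_0)$, then
\[
\|r_k\|\le4m\,q^{\,k-(d+1)N_1}\|r_0\|.
\]
\item[(iii)] Let $\|M\|<q<1$ and $m=1$. If $\theta=(q-\|M\|)(1-q)/7$, then, for arbitrary $N$ and $\tau$,
\[
\|r_{k+1}\|\le q\|r_k\|.
\]
\end{itemize}
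None of the constants $N_0,N_1,\tau_0,\tau_1,\theta$ depends on $n$, $d$, $N$, or $\tau$.
\end{theorem}

\begin{proof}
Put $\zeta=\tau_0$ in case (i), $\zeta=\tau_1$ in case (ii), and $\zeta=q-\|M\|$ in case (iii). We first check that every $\zeta$-sequence satisfies the stated bound. In case (i) this is Lemma~\ref{lem:stable}. In case (iii) it follows from \eqref{eq:zeta} and $\|u_k\|\le\|r_k\|$.

In case (ii), let $T=(d+1)N_1\le N$, and divide a range $[t,t+T]$ into consecutive blocks. By Lemma~\ref{lem:count}, the number of slow ones is $\nu\le8m\epsilon^{-3}d$. By \eqref{eq:stable}, a slow block multiplies the norm by at most $4m\le\mathrm e^\ell$. Any other block multiplies it by at most $p^\ell$. Hence
\[
\|r_{t+T}\|\le p^T(\mathrm e/p)^{\ell\nu}\|r_t\|.
\]
Since $p=q-\epsilon\ge4q/5$ and $T\ge10m\epsilon^{-4}d\ell$, we have
\[
\ell\nu\log\frac{\mathrm e}{p}\le\frac{\ell\nu}{p}\le\frac{10m\epsilon^{-3}d\ell}{q}\le\frac{T\epsilon}{q}\le T\log\frac qp .
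\]
Thus $\|r_{t+T}\|\le q^T\|r_t\|$ for every $t$. Together with \eqref{eq:stable}, this gives $\|r_k\|\le4m\,q^{T\lfloor k/T\rfloor}\|r_0\|\le4m\,q^{k-T}\|r_0\|$.

It remains to show that the residuals of the nonlinear iteration form a $\zeta$-sequence. Every $\zeta$-sequence satisfies
\begin{equation}\label{eq:sum}
\sup_k\|r_k\|\le4m\|r_0\|\qquad\text{and}\qquad\sum_k\|r_k\|\le D\|r_0\|.
\end{equation}
Here $D=8mN_0$ in cases (i) and (ii), by \eqref{eq:stable} and $1-2^{-1/N_0}\ge1/(2N_0)$, and $D=1/(1-q)$ in case (iii). In all three cases $7m^2D\theta=\zeta$.

Suppose that $x_0,\dots,x_k\in U_\kappa$ and that \eqref{eq:zeta} holds at all indices less than $k$. This is true for $k=0$. Continuing $r_0,\dots,r_k$ by the rule $r_{j+1}=Mu_j$ produces a $\zeta$-sequence, so $r_0,\dots,r_k$ obey \eqref{eq:sum}. By \eqref{eq:start}, the hypotheses of Lemma~\ref{lem:nonlinear} hold. Hence $x_{k+1}\in U_\kappa$, and the true residual $r_{k+1}$ satisfies \eqref{eq:zeta}. This completes the induction.
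\end{proof}

By the singular value decomposition, part (ii) applies with $\sigma=s_{d+1}(M)$ whenever this number is less than one. For nonnormal matrices, another splitting may give a smaller $\sigma$. For affine contractions and $d=0$, the limiting factor $w(M)$ is the one in \cite[Theorem~5.1]{LZ}, where it is proved for every window.

\begin{remark}
In \cite[Theorem~3.8]{CP}, $\rho$ is also a Lipschitz constant of $F$, and $\|B-J^{-1}\|\le\delta$ with $\delta\rho<1$. Then $\|M\|\le\delta\rho$, so part (iii) applies. The Q-linear convergence of the errors stated there is recovered as well. Indeed, \eqref{eq:identity} reads $x_{k+1}-x_*=(B-J^{-1})u_k-J^{-1}e_k$, and therefore
\[
\|x_{k+1}-x_*\|\le(\delta\rho+\rho^2\zeta)\|x_k-x_*\|,
\]
where $\zeta=q-\|M\|$ can be chosen as small as desired.
\end{remark}

\begin{remark}
The constants are far too large to guide the choice of $N$ in practice. In particular, $N_0$ grows exponentially with $m$. If $\|M\|<1$, take $m=1$ and $\mu=\min\{1/2,1-\|M\|\}$. Then \eqref{eq:stable} follows directly from \eqref{eq:zeta} with $N_0=\lceil2/(1-\|M\|)\rceil$. The remaining proofs are unchanged and give $N_1=O\bigl((1-\|M\|)^{-1}(q-\sigma)^{-6}\bigr)$.
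\end{remark}

\section{Sharpness of the results}\label{sec:sharp}

We examine in turn Assumption~\ref{as:fov}, the factor and the window in part (ii), and the radius in \eqref{eq:start}.

\subsection{Indefinite Jacobians}

On linear problems, Anderson acceleration is known to break down when GMRES stagnates \cite{PotraEngler,WalkerNi}. This obstruction survives both the nonlinearity and the rejection test.

\begin{proposition}\label{prop:indefinite}
Let Assumption~\ref{as:smooth} hold, and suppose that $A+A^T$ has a positive and a negative eigenvalue. Then, for all $N$ and $\tau$, every neighborhood of $x_*$ contains a point from which robust \BC{} stalls.
\end{proposition}

\begin{proof}
Let $x_0=x_*+tJ^{-1}y$ with $\|y\|=1$. Then $\langle r_0,v_1\rangle=t^2\langle y,Ay\rangle+O(t^3)$, uniformly in $y$. For small $t>0$ this continuous function of $y$ takes both signs on the unit sphere, which is connected because $n\ge2$. Choose $y$ at which it vanishes. Then $\langle r_0,r_1\rangle=\|r_0\|^2>0$, so $r_1\ne0$.

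If $v_1=0$, then $x_1=x_0$, because $F$ is injective on $U_\kappa$. Otherwise $v_1$ is accepted, $c_{1,1}=-1$, and $\xi_1=r_1-(r_0-v_1)=0$, so $x_2=x_1$.
\end{proof}

Together with Theorem~\ref{thm:main}(i), this gives a characterization when $A+A^T$ is nonsingular. Robust \BC{} is locally convergent for some $N$, some $\tau$, and one of the matrices $\pm B$ if and only if $A+A^T$ is definite.

\subsection{A linear problem}

The following example is due to Lerman and Zhang, and we only need to check that it passes the test \eqref{eq:test}. By \cite[Lemma~4.3]{LZ}, for every $N\ge1$ and $\lambda\in(0,1)$ there are an orthogonal matrix $Q$ of order $N+1$ and a unit vector $r_0$ with $\langle r_0,Q^jr_0\rangle=\lambda^j$ for $0\le j\le N$.

Take $F(x)=(I-\lambda Q)x$ and $B=I$, so that $M=\lambda Q$. The vector $r_k=M^kr_0$ is orthogonal to the last $\min\{k,N\}$ differences, and $\langle r_k,v_{k+1}\rangle=\sqrt{1-\lambda^2}\,\|r_k\|\|v_{k+1}\|$. For $\tau<\sqrt{1-\lambda^2}$, induction shows that every difference is accepted and $u_k=r_k$. Hence these vectors are the residuals of robust \BC{}, and $\|r_k\|=\lambda^k$.

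With $S=M$ and $d=0$, the example shows that no window guarantees a factor below $\sigma$ in part (ii). With $S=0$, $d=N+1$, and $\lambda>q$, it shows that a window shorter than $d$ does not suffice in general.

\subsection{Stalling on a smooth contraction}

Without a rejection test, Anderson acceleration with window at least two can diverge on smooth global contractions \cite{QLD}. The next example shows that the robust method can fail as soon as $L\|r_0\|$ is of order $\tau^{N-1}$.

\begin{proposition}\label{prop:radius}
Let $N\ge2$ and $0<\tau\le1/10$. There is a $C^1$ map $F:\R^N\to\R^N$ with $\|I-F'(x)\|\le1/2$ for all $x$ that satisfies Assumption~\ref{as:smooth} with $E=\R^N$, $x_*=0$, and $L\le7\tau^{N-1}$, and for which robust \BC{} with $B=I$ stalls from a point with $\|r_0\|=1$.
\end{proposition}

\begin{proof}
We prescribe the residuals first and then construct $F$. Choose $s>\tau$ so close to $\tau$ that, with $\bar s=\sqrt{1-s^2}$, we have $s/\bar s<0.11$ and $s^{N-1}/\bar s<1.1\,\tau^{N-1}$. Let $f_1,\dots,f_N$ be an orthonormal basis. Define unit vectors by $\phi_{N-1}=f_{N-1}$ and
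\[
\phi_k=\bar sf_k+s\phi_{k+1},\qquad\psi_k=sf_k-\bar s\phi_{k+1}\qquad(1\le k\le N-2).
\]
Then $f_k=\bar s\phi_k+s\psi_k$, and $\psi_k$ is orthogonal to
\[
\operatorname{span}\{\phi_1,f_1,\dots,f_{k-1}\}=\operatorname{span}\{f_1,\dots,f_{k-1},\phi_k\}.
\]
In particular, $\phi_1,\psi_1,\dots,\psi_{N-2},f_N$ is an orthonormal basis. For small $t>0$ put
\[
r_0=\phi_1,\qquad r_k=t^kf_k\quad(1\le k\le N-1),\qquad r_N=(s/\bar s)\,t^{N-1}f_N .
\]
All limits below are taken as $t\to0$.

We have $v_1\to\phi_1$ and $t^{-k}v_{k+1}\to f_k$ for $1\le k\le N-2$. The sines tested for $v_2,\dots,v_{N-1}$ thus tend to $s>\tau$. For small $t$, the differences $v_1,\dots,v_{N-1}$ are therefore accepted. They span the same space as $f_1,\dots,f_{N-1}$, so $u_{N-1}=0$. The sine tested for $v_N$ equals $s$, so $v_N$ is accepted too.

Put $\beta_0=1$ and $\beta_k=-c_{k,1}$ for $1\le k\le N$. Since $\phi_1-s^{k-1}\phi_k$ lies in the span of $f_1,\dots,f_{k-1}$,
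\[
t^{-k}u_k\to s\psi_k,\quad t^{-k}\beta_k\to-\bar s\,s^{1-k}\quad(1\le k\le N-2),\qquad t^{1-N}\beta_{N-1}\to-s^{2-N}.
\]
Hence $z:=r_N/\beta_{N-1}\to-(s^{N-1}/\bar s)f_N$. For small $t$ the vectors $u_0,\dots,u_{N-2},f_N$ form a basis, and we define $M$ by
\begin{equation}\label{eq:defM}
Mu_k=r_{k+1}-\beta_kz\quad(0\le k\le N-2),\qquad Mf_N=0 .
\end{equation}
By the choice of $z$, the first relation also holds for $k=N-1$. In the limit, $M$ maps $\phi_1$ to $(s^{N-1}/\bar s)f_N$ and $\psi_k$ to $-s^{N-1-k}f_N$. Therefore
\[
\|M\|^2\to\frac{s^{2N-2}}{\bar s^2}+\sum_{i=1}^{N-2}s^{2i}=\frac{s^2}{\bar s^2}.
\]

Let $J=I-M$, $x_0=-J^{-1}(r_0+z)$, and $x_k=-J^{-1}r_k$ for $1\le k\le N$. Then $x_k\to0$ for $k\ge1$. By \eqref{eq:defM} with $k=0$, we have $x_0=x_1-r_0$, so $\|x_0\|\to1$. Take a $C^1$ function $\chi$ with $\chi=0$ on $[0,1/2]$, $\chi=1$ on $[1,\infty)$, and $|\chi'|\le3$. Set
\[
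F(x)=Jx+h(x),\qquad h(x)=\chi\bigl(\|x\|/\|x_0\|\bigr)\,z .
\]
We have $\|h'(x)\|\le3\|z\|/\|x_0\|$, and $h'$ vanishes for $\|x\|\le\|x_0\|/2$. So we may take $L=6\|z\|/\|x_0\|^2$. For small $t$ this gives $L\le7\tau^{N-1}$ and $\|I-F'(x)\|\le1/2$. Moreover $h(x_0)=z$ and $h(x_k)=0$ for $1\le k\le N$, so $F(x_k)=-r_k$ for $0\le k\le N$.

For these points, the vector $e_k$ in \eqref{eq:identity} equals $\beta_kz$. By \eqref{eq:identity}, \eqref{eq:defM}, and induction, robust \BC{} started at $x_0$ produces $x_1,\dots,x_N$. Finally, $r_N=r_{N-1}-v_N$ implies $u_N=0$ and $\beta_N=\beta_{N-1}$. Then \eqref{eq:identity} gives $x_{N+1}=x_N$, although $r_N\ne0$.
\end{proof}

In this example one can take $m=1$, $\mu=1/2$, $\rho=2$, and $\kappa$ arbitrarily large, and $L\rho^2\|r_0\|\le28\tau^{N-1}$. Thus the order $\tau^{N-1}$ in \eqref{eq:start} is needed for convergence at any rate.

\section{Conclusions}\label{sec:conclusions}

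We have shown that robust \BC{} does not need a convergent base iteration. If the preconditioned Jacobian has a positive definite symmetric part, the method converges locally for a large enough window and a small enough threshold, both independent of the dimension. Under the same hypothesis, a window proportional to $d$ removes any rank-$d$ part of the iteration matrix from the convergence factor, provided the rest has numerical radius below one.

Two gaps remain. First, the window has the right order in $d$, but the constant in front is very large, so the theorem does not explain the success of the short windows used in \cite{CP}. Second, Proposition~\ref{prop:indefinite} rules out a ball of convergence when the symmetric part is indefinite, as happens for time marching near a saddle point. A theory for that case must exclude some initial guesses, and we do not know when the excluded set has measure zero.

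\end{document}
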